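# Strong Convergence for Variational Inequalities and the Split Equality Problem under Delayed Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A:H_1\to H_3$ and $B:H_2\to H_3$ be nonzero bounded linear operators between real Hilbert spaces, and put $G=[A,-B]$ and $L=\max\{\|A\|^2,\|B\|^2\}$. The split equality problem asks for points $x$ and $y$ in given closed convex sets with $Ax=By$. Assuming that some solution also solves a variational inequality for an inverse strongly monotone mapping $M$, Wu, Chen, and Shi approximate such a solution by a viscosity iteration. We allow its $x$-step to use an outdated value of $By$, and its $y$-step an outdated value of $Ax$; all other terms use current iterates. Suppose that finitely many starting values are supplied and that no value is used twice. Under the usual conditions on the other parameters, we prove strong convergence for step sizes of bounded variation in a compact subinterval of $(0,1/L)$. The delays may be unbounded, and the values may arrive out of order. For $M=0$ and constant delays, the interval extends to $(0,2/\|G\|^2)$, as in the undelayed method. The second bound is always sharp, and the first is sharp whenever the ranges of $A$ and $B$ have the same closure. Finally, a periodic delay pattern gives convergence for all data and all the above step sizes in $(0,1/L)$ if and only if it uses no value twice.

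## 1. Introduction and Preliminaries

In what follows, $H$ is a real Hilbert space and $P_S$ is the metric projection onto a nonempty closed convex set $S\subseteq H$. If $u=P_S(w-h)$ and $p\in S$, the variational characterization of $P_S$ gives
$$\|u-p\|^2\le\|w-p\|^2-\|u-w\|^2-2\langle h,u-p\rangle. \tag{1}$$
A mapping $M:H\to H$ is $\beta$-inverse strongly monotone, with $\beta>0$, if $\langle Mw-Mv,w-v\rangle\ge\beta\|Mw-Mv\|^2$ for all $w,v$. We write $\mathrm{VI}(S,M)$ for the set of $p\in S$ such that $\langle Mp,w-p\rangle\ge0$ for all $w\in S$.

Let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty closed convex sets, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be nonzero bounded linear operators. Moudafi's split equality problem (SEP) [1] asks for $x\in C$ and $y\in Q$ with $Ax=By$. The case $B=I$ is the split feasibility problem of Censor and Elfving [2]. Put
$$H=H_1\times H_2,\quad S=C\times Q,\quad G=[A,-B],\quad \Gamma=S\cap\ker G,\quad L=\max\{\|A\|^2,\|B\|^2\}.$$

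The following assumptions are in force throughout. The mapping $M$ is $\beta$-inverse strongly monotone, and $\Omega=\Gamma\cap\mathrm{VI}(S,M)$ is nonempty. The bounded linear operator $T$ satisfies $\langle Tw,w\rangle\ge\bar\gamma\|w\|^2$, the mapping $f$ is a contraction with coefficient $\alpha\in(0,1)$, and $0<\gamma<\bar\gamma/\alpha$. Then $F=T-\gamma f$ is Lipschitz and strongly monotone with modulus $\mu=\bar\gamma-\gamma\alpha$. Hence exactly one point $\tilde w=(\tilde x,\tilde y)\in\Omega$ satisfies
$$\langle F\tilde w,w-\tilde w\rangle\ge0\qquad(w\in\Omega). \tag{2}$$

Building on the method of Marino and Xu [3], Wu, Chen, and Shi [4, Theorem 6] obtained strong convergence to $\tilde w$ for
$$w_{n+1}=P_S\big[\alpha_n\gamma f(w_n)+(I-\alpha_nT)P_S(I-\gamma_nG^*G)P_S(w_n-\lambda_nMw_n)\big], \tag{3}$$
with $\gamma_n\in(0,2/\|G\|^2)$ and all three parameter sequences of bounded variation. Their statement needs two corrections. Inequality (2) holds on $\Omega$, not on all of $S$. Also, the steps $\gamma_n$ cannot decay arbitrarily: if $S=H$, $M=0$, $T=I$, $f$ is constant, and $\sum\gamma_n<\infty$, the limit is the constant $\gamma f$. When the steps stay away from the ends of their intervals, Maingé's technique [5] removes the variation conditions. Sharp thresholds for vanishing steps in related split iterations were recently found by Sulaver [6].

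These results use current values at every step. In the SEP, however, $(C,A)$ and $(Q,B)$ naturally belong to two parties, and (3) makes each wait for the other's latest image. We remove this requirement.

A *schedule* is a pair of maps $\sigma,\rho:\{0,1,\dots\}\to\mathbb Z$ such that, for some integer $m\ge0$,
$$-m\le\sigma(n)\le n,\qquad -m\le\rho(n)\le n.$$
Given $w_0\in H$ and arbitrary starting values $a_k,b_k\in H_3$ for $-m\le k<0$, define
$$\begin{aligned}
v_n&=(v_n^1,v_n^2)=P_S(w_n-\lambda_nMw_n),\qquad a_n=Av_n^1,\quad b_n=Bv_n^2,\\
g_n&=\big(A^*(a_n-b_{\sigma(n)}),\ B^*(b_n-a_{\rho(n)})\big),\\
u_n&=P_S(v_n-\gamma_ng_n),\\
w_{n+1}&=P_S\big[\alpha_n\gamma f(w_n)+(I-\alpha_nT)u_n\big].
\end{aligned} \tag{4}$$
We call $a_k,b_k$ the *messages*, and $n-\sigma(n)$, $n-\rho(n)$ the *delays*. With zero delays, (4) is (3). A schedule is *periodic* if both delays are periodic in $n$. It is *injective* if both $\sigma$ and $\rho$ are injective, so that no message is used twice.

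Constant delays give injective schedules. In an injective schedule the average delay is at most $m$, but individual delays may be unbounded. An example is $\sigma(1)=-1$, $\sigma(2^{j+1})=2^j$ for $j\ge0$, and $\sigma(n)=n$ otherwise. If $M$, $T$, and $f$ act separately on the two factors, the parties need no common clock. At its $n$th step, each takes any unused message of index at most $n$ that has arrived, and waits only if there is none.

We use the following conditions:

- (C1) $\alpha_n\in(0,1)$, $\alpha_n\to0$, and $\sum\alpha_n=\infty$;
- (C2) $0<\inf\lambda_n\le\sup\lambda_n<2\beta$;
- (C3) $\inf\gamma_n>0$ and $\sum|\gamma_{n+1}-\gamma_n|<\infty$.

Under these conditions we determine how large $\gamma_n$ may be if (4) is to converge for a whole class of schedules.

| Schedules | Mapping $M$ | Threshold for $\sup\gamma_n$ | Results |
|---|---|---|---|
| constant delays | $M=0$ | $2/\Vert G\Vert^2$ | Theorem 8 |
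| constant delays | arbitrary | $1/L$ | Theorems 6, 9 |
| injective | zero or arbitrary | $1/L$ | Theorems 6, 9 |
| all periodic | arbitrary | no universal positive multiple of $1/L$ | Corollary 11 |

The sharpness of $1/L$ is proved for every pair $A,B$ whose ranges have the same closure. Always $1/L\le2/\|G\|^2\le2/L$, and the two thresholds agree, for example, when $B=I$ and $\|A\|=1$. Theorem 10 shows that injectivity is exactly the right hypothesis among periodic schedules.

Iterations with outdated information go back to Chazan and Miranker [7]. The general asynchronous fixed point methods of [8–10] allow outdated values to be reused, but their step bounds shrink as the delays grow. Parameters independent of the delays are available for other algorithms. Combettes and Eckstein [11] obtain weak and strong convergence with bounded delays and a coordinating projection. The method of [12] averages through a central node, and [13] treats consensus coupling.

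The closest idea to ours comes from passivity theory. Chopra and Spong [14] synchronize continuous-time systems with constant delays by counting the energy stored in the channel; see [15] for a related approach to optimization. We borrow that idea. The additional difficulty here is that the viscosity term does not damp a message in transit, and a message may remain there arbitrarily long. To our knowledge, the convergence theorems for (4) with delays, their thresholds, and the characterization of periodic schedules are new.

We begin with five lemmas. The first two are standard in substance.

**Lemma 1.** *If $p\in\mathrm{VI}(S,M)$, $0<\lambda<2\beta$, and $v=P_S(w-\lambda Mw)$, then*
$$\|v-p\|^2\le\|w-p\|^2-\Big(1-\frac{\lambda}{2\beta}\Big)\|w-v\|^2.$$

*Proof.* Since $\langle Mp,v-p\rangle\ge0$,
$$\langle Mw,v-p\rangle\ge\beta\|Mw-Mp\|^2-\|Mw-Mp\|\|w-v\|\ge-\frac{\|w-v\|^2}{4\beta}.$$
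Now apply (1). $\square$

**Lemma 2.** *Let $\lambda_*>0$ and $\varepsilon>0$. There is $K_\varepsilon$ such that, whenever $w,w'\in H$, $\lambda\ge\lambda_*$, and $v=P_S(w-\lambda Mw)$,*
$$-2\langle F\tilde w,w'-\tilde w\rangle\le\varepsilon+\frac\mu2\|w'-\tilde w\|^2+K_\varepsilon\big(\|w-v\|^2+\|w'-v\|^2+\|Gv\|^2\big).$$

*Proof.* Otherwise, for each $j\ge1$ there are $w_j,w_j',\lambda_j,v_j$ violating the inequality with $K_\varepsilon=j$. The quadratic term forces $\{w_j'\}$ to be bounded. Consequently $w_j-v_j$, $w_j'-v_j$, and $Gv_j$ tend to zero. Along a subsequence, $v_j$ and $w_j'$ converge weakly to some $p\in\Gamma$.

For $z\in S$, monotonicity, Lipschitz continuity, and the projection inequality give
$$\langle Mz,z-v_j\rangle\ge\langle Mw_j,z-v_j\rangle+o(1)\ge\lambda_j^{-1}\langle w_j-v_j,z-v_j\rangle+o(1)=o(1).$$
Thus $\langle Mz,z-p\rangle\ge0$. Replacing $z$ by $p+t(z-p)$ and letting $t\downarrow0$ shows that $p\in\mathrm{VI}(S,M)$. But $-2\langle F\tilde w,p-\tilde w\rangle\ge\varepsilon$, contrary to (2). $\square$

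The next lemma replaces the usual lemma on real sequences. It allows part of the energy to be stored without damping.

**Lemma 3.** *Assume (C1) and (C3). Let $s_n,d_n\ge0$ and $R_n\in\mathbb R$ be defined for large $n$. Fix an integer $\ell\ge0$, and put $\bar d_n=d_{n-\ell}+\dots+d_n$.*

*Consider a family of items, each with a fixed nonnegative weight and each present during an interval of consecutive times $n\ge0$. Suppose that at most $q$ items are present at any time, and let $E_n$ be their total weight at time $n$. Assume that there are constants $c,K>0$ and $0\le\theta<\inf\gamma_n^{-1}$ with the following properties.*

*(a) For large $n$, we have $-\theta s_{n+1}\le R_{n+1}\le K(s_{n+1}+\bar d_n)$, and every item first present at time $n+1$ has weight at most $K(s_{n+1}+\bar d_n)$.*

*(b) For every $\varepsilon>0$ and all sufficiently large $n$,*
$$\frac{s_{n+1}-s_n}{\gamma_n}+R_{n+1}-R_n+E_{n+1}-E_n\le-d_n+\varepsilon\bar d_n+\alpha_n(\varepsilon-cs_{n+1}).$$

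*Then $s_n\to0$.*

*Proof.* At most $q$ items stay forever. Deleting them changes $E_n$ by a constant for large $n$, so we may assume that every item leaves. Put
$$Z_n=\sum_{i=1}^{\ell+1}\Big(1-\frac{i}{\ell+2}\Big)d_{n-i},\qquad Y_n=\frac{s_n}{\gamma_n}+R_n+Z_n,\qquad V_n=Y_n+E_n.$$
Then
$$Z_{n+1}-Z_n\le d_n-\frac{\bar d_n}{\ell+2},\qquad \frac{\bar d_n}{\ell+2}\le Z_{n+1}\le\bar d_n. \tag{5}$$
By (a), there is $K_1$ such that, for large $n$,
$$K_1^{-1}(s_{n+1}+\bar d_n)\le Y_{n+1}\le K_1(s_{n+1}+\bar d_n). \tag{6}$$
Thus an item entering at a large time $t$ has weight at most $K_2Y_t$, where $K_2=KK_1$. Set $\vartheta=1-(1+K_2)^{-q}<1$.

First, we show that for every sufficiently large $N$,
$$E_n\le\vartheta\max_{N\le j\le n}V_j\qquad\text{for all large }n. \tag{7}$$
Only finitely many items enter before $N$, so we may take $n$ after all of them have left. Denote the maximum by $\Lambda$. Order the items present at time $n$ by their entry times $t_1\le\dots\le t_k$, where $k\le q$. Let $W_i$ be the total weight of the first $i$ items, with $W_0=0$. These $i$ items are all present at time $t_i$. Therefore
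$$W_i-W_{i-1}\le K_2Y_{t_i}\le K_2(\Lambda-W_i).$$
This says that $\Lambda-W_i\ge(\Lambda-W_{i-1})/(1+K_2)$. Iterating gives (7).

Next, fix $\Pi\in(1,2]$ with $\vartheta\Pi<1$, and let $0<\varepsilon<1/(\ell+2)$. Put $c'=c/K_1$ and $\delta_n=|\gamma_{n+1}-\gamma_n|/\gamma_n$. Then $\sum\delta_n<\infty$. Since $s_{n+1}/\gamma_{n+1}\le K_3Y_{n+1}$ for a constant $K_3$, relations (b), (5), (6), and $\alpha_n\to0$ give
$$(1-K_3\delta_n)V_{n+1}\le V_n+\alpha_n(\varepsilon-c'Y_{n+1}) \tag{8}$$
for large $n$. Choose $N$ so large that (7) is available, (8) holds and $K_3\delta_n<1$ for $n\ge N$, and $\prod_{n\ge N}(1-K_3\delta_n)\ge1/\Pi$.

Call $k\ge N$ *quiet* if $c'Y_k\le2\varepsilon$. There are infinitely many quiet indices. Otherwise, (8) would make the nonnegative numbers $V_n\prod_{j=N}^{n-1}(1-K_3\delta_j)$ eventually decrease by at least $\varepsilon\alpha_n/2$ at each step, contradicting (C1).

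For large $n$, let $k(n)$ be the last quiet index not exceeding $n$. Then $k(n)\to\infty$, and (8) yields
$$V_n\le\Pi V_{k(n)}\le\frac{4\varepsilon}{c'}+\Pi E_{k(n)}. \tag{9}$$
By (7), eventually $V_n\le4\varepsilon/c'+\vartheta\Pi\max_{N\le j\le n}V_j$. Since $\vartheta\Pi<1$, the sequence $\{V_n\}$ is bounded.

Finally, letting $N\to\infty$ in (7) gives $\limsup E_n\le\vartheta\limsup V_n$. Hence (9) implies
$$\limsup V_n\le\frac{4\varepsilon}{c'(1-\vartheta\Pi)}.$$
Let $\varepsilon\downarrow0$ and use (6). $\square$

We say that a sequence *grows exponentially* if $\limsup\|X_n\|^{1/n}>1$. The following perturbation fact is classical.

**Lemma 4.** *Suppose that a finite-dimensional linear recursion $X_{n+1}=\Phi_nX_n$ with periodic coefficients has an exponentially growing solution. Then so does every recursion $X_{n+1}=\Psi_nX_n$ with $\sup_n\|\Psi_n-\Phi_n\|$ sufficiently small.*

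*Proof.* The product $\Phi$ over one period has spectral radius greater than one. Split $X=X^++X^-$ according to the eigenvalues of modulus greater than one and the remaining eigenvalues. There are $1<r_1<r_2$ and norms on the two invariant subspaces such that $\|\Phi X^+\|\ge r_2\|X^+\|$ and $\|\Phi X^-\|\le r_1\|X^-\|$.

Use the maximum of these two norms. Every matrix within $(r_2-r_1)/2$ of $\Phi$ preserves the cone $\|X^-\|\le\|X^+\|$, and on that cone it multiplies $\|X^+\|$ by at least $(r_1+r_2)/2$. Apply this to the products of the $\Psi_n$ over successive periods. $\square$

For a sequence generated by (4), we write
$$s_n=\|w_n-\tilde w\|^2,\qquad h_n=Tu_n-\gamma f(w_n),\qquad r_n=a_n-b_{\sigma(n)},\qquad r_n'=b_n-a_{\rho(n)},$$
$$D_n=\|w_n-v_n\|^2+\|r_n\|^2+\|r_n'\|^2+\|w_{n+1}-u_n\|^2,\qquad \bar D_n=D_{n-m}+\dots+D_n.$$
Since $w_{n+1}=P_S(u_n-\alpha_nh_n)$, inequality (1) gives
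$$s_{n+1}\le\|u_n-\tilde w\|^2-\|w_{n+1}-u_n\|^2-2\alpha_n\langle h_n,w_{n+1}-\tilde w\rangle. \tag{10}$$
From now on, $K$ and $K_\varepsilon$ denote constants independent of $n$ that may change from line to line.

**Lemma 5.** *Assume (C2) and (C3), and let the schedule be injective.*

*(a) The numbers $\|g_n\|$ and $\|h_n-Fw_{n+1}\|$, and all distances among $w_n,v_n,u_n,w_{n+1}$, are at most $K\sqrt{D_n}$, with $K$ independent of the schedule.*

*(b) For every $\varepsilon>0$ there is $K_\varepsilon$ such that*
$$-2\langle h_n,w_{n+1}-\tilde w\rangle\le\varepsilon-\mu s_{n+1}+K_\varepsilon\bar D_n\qquad(n\ge m).$$

*Proof.* We have $\|g_n\|^2\le L(\|r_n\|^2+\|r_n'\|^2)$. Since $v_n\in S$, also $\|u_n-v_n\|\le\gamma_n\|g_n\|$. These estimates and the Lipschitz continuity of $T$ and $f$ prove (a).

Let $n\ge m$. The $n+1$ distinct numbers $\sigma(0),\dots,\sigma(n)$ cannot all belong to $\{-m,\dots,n-m-1\}$, which has $n$ elements. Hence $n-m\le\sigma(j)\le j\le n$ for some $j$. Now
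$$Gv_n=(a_n-a_j)+r_j+(b_{\sigma(j)}-b_n),$$
and (a) gives $\|v_{i+1}-v_i\|\le K(\sqrt{D_i}+\sqrt{D_{i+1}})$. Therefore $\|Gv_n\|^2\le K\bar D_n$.

By (a), strong monotonicity, and Young's inequality,
$$-2\langle h_n,w_{n+1}-\tilde w\rangle\le-\tfrac32\mu s_{n+1}-2\langle F\tilde w,w_{n+1}-\tilde w\rangle+KD_n. \tag{11}$$
Lemma 2, with $w=w_n$ and $w'=w_{n+1}$, now gives (b). $\square$

## 2. Main Results

**Theorem 6.** *Assume (C1)–(C3) and one of the following:*

*(a) the schedule is injective and $\sup\gamma_n<1/L$;*

*(b) all delays are zero and $\sup\gamma_n<2/\|G\|^2$.*

*Then, for all starting data, the sequence $\{w_n\}$ generated by (4) converges strongly to the point $\tilde w\in\Gamma\cap\mathrm{VI}(S,M)$ determined by (2).*

The new case is (a). Case (b) is the theorem of [4] for steps bounded away from both endpoints, without the variation conditions on $\alpha_n$ and $\lambda_n$. Steps tending to an endpoint are not treated here.

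*Proof.* First, we account for the messages that have not yet been used. Put $\tilde z=A\tilde x=B\tilde y$ and
$$I_n=\{-m,\dots,n-1\}\setminus\rho(\{0,\dots,n-1\}),\qquad J_n=\{-m,\dots,n-1\}\setminus\sigma(\{0,\dots,n-1\}),$$
$$E_n=\sum_{k\in I_n}\|a_k-\tilde z\|^2+\sum_{k\in J_n}\|b_k-\tilde z\|^2.$$
By injectivity, both index sets have $m$ elements. Moreover, $\rho(n)\in I_n\cup\{n\}$ and $I_{n+1}=(I_n\cup\{n\})\setminus\{\rho(n)\}$. The same holds for $J_n$ and $\sigma$. We have
$$2\langle r_n,a_n-\tilde z\rangle=\|r_n\|^2+\|a_n-\tilde z\|^2-\|b_{\sigma(n)}-\tilde z\|^2.$$
Adding the corresponding identity for $r_n'$ gives
$$2\langle g_n,v_n-\tilde w\rangle=\|r_n\|^2+\|r_n'\|^2+E_{n+1}-E_n. \tag{12}$$

Next, put $L_0=L$ in case (a) and $L_0=\|G\|^2/2$ in case (b). In both cases,
$$\|g_n\|^2\le L_0(\|r_n\|^2+\|r_n'\|^2).$$
Indeed, in case (b) we have $r_n'=-r_n$ and $g_n=G^*r_n$. Nonexpansiveness of $P_S$ and (12) yield
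$$\|u_n-\tilde w\|^2\le\|v_n-\tilde w\|^2-\gamma_n(E_{n+1}-E_n)-\gamma_n(1-\gamma_nL_0)(\|r_n\|^2+\|r_n'\|^2).$$
Combine this with Lemma 1 and (10), and divide by $\gamma_n$. For some $\kappa>0$ we obtain
$$\frac{s_{n+1}-s_n}{\gamma_n}+E_{n+1}-E_n\le-\kappa D_n-\frac{2\alpha_n}{\gamma_n}\langle h_n,w_{n+1}-\tilde w\rangle. \tag{13}$$

Finally, apply Lemma 3 with $d_n=\kappa D_n$, $R_n=0$, $\theta=0$, $\ell=m$, and $q=2m$. The items are the unused messages, weighted by their squared distances from $\tilde z$. An item entering at time $n+1$ is $a_n$ or $b_n$. By Lemma 5(a), its weight is at most
$$L\|v_n-\tilde w\|^2\le K(s_{n+1}+D_n).$$
This verifies hypothesis (a) of Lemma 3. Hypothesis (b), with $c=\mu/\sup\gamma_n$, follows from (13) and Lemma 5(b), because $K_\varepsilon\alpha_n/\gamma_n\to0$. Thus $s_n\to0$. $\square$

**Remark 7.** In case (a), the constants in (11) and (13) do not depend on the schedule. The right side of (11) is at most $\|F\tilde w\|^2/\mu+KD_n$. Suppose that $\gamma_n$ is constant and that $\sup\alpha_n$ is below a suitable bound, again independent of the schedule. Summing (13) then gives
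$$\sum_{n<N}D_n\le K\Big(\|w_0-\tilde w\|^2+E_0+\sum_{n<N}\alpha_n\Big),$$
with $K$ independent of $m$, $\sigma$, and $\rho$. The delays enter this residual estimate only through the error $E_0$ of the starting messages.

For the SEP alone, constant delays require no reduction of the step size.

**Theorem 8.** *Let $M=0$, $\sigma(n)=n-\tau$, and $\rho(n)=n-\tau'$, where $\tau,\tau'\ge0$ are arbitrary integers. Assume (C1), (C3), and $\sup\gamma_n<2/\|G\|^2$. Then $w_n\to\tilde w$ strongly for all starting data.*

*Proof.* Take $m=\max\{\tau,\tau'\}$. The parameters $\lambda_n$ play no role, so Lemma 5 applies. We consider only large $n$, for which $v_n=w_n=(x_n,y_n)$. Put
$$\theta=\tfrac12\|G\|^2,\qquad \nu=\inf\gamma_n^{-1}-\theta>0,\qquad \omega_n=w_{n+1}-u_n,$$
and write $\Delta$ for the forward difference.

First, (1) gives
$$\|u_n-\tilde w\|^2\le s_n-\|u_n-w_n\|^2-2\gamma_n\langle g_n,u_n-\tilde w\rangle.$$
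Since $u_n\in S$, we have $\|\omega_n\|\le\alpha_n\|h_n\|$. By Lemma 5(a), replacing $u_n$ by $w_{n+1}$ on the right costs at most $K\alpha_n\|h_n\|\sqrt{D_n}$. Also $\|h_n\|\le K(1+\sqrt{s_{n+1}}+\sqrt{D_n})$, so this cost is at most $\alpha_n(\varepsilon+\frac\mu2s_{n+1}+K_\varepsilon D_n)$. Using (10) and Lemma 5(b), we get
$$\begin{aligned}\frac{s_{n+1}-s_n}{\gamma_n}\le{}&-(\theta+\nu)(\|\Delta w_n\|^2+\|\omega_n\|^2)-2\langle g_n,w_{n+1}-\tilde w\rangle\\&+\frac{\alpha_n}{\gamma_n}\Big(2\varepsilon-\frac\mu2s_{n+1}+K_\varepsilon\bar D_n\Big).\end{aligned} \tag{14}$$

Next, we construct $R_n$. For the rest of the proof, subtract $\tilde x$ from $x_n$, $\tilde y$ from $y_n$, and $A\tilde x=B\tilde y$ from $a_n$ and $b_n$, keeping the same letters. Define
$$\phi(x)=\theta\|x\|^2-\tfrac12\|Ax\|^2,\qquad \psi(y)=\theta\|y\|^2-\tfrac12\|By\|^2.$$
From $\|Ax\pm By\|^2\le2\theta(\|x\|^2+\|y\|^2)$ we obtain
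$$|\langle Ax,By\rangle|\le\phi(x)+\psi(y). \tag{15}$$
In particular, $\phi,\psi\ge0$. Put $\bar a_n=(a_n+a_{n+1})/2$, $\bar b_n=(b_n+b_{n+1})/2$, and
$$p_n=\tfrac12\phi(\Delta x_n)+\|\bar a_n\|^2,\qquad q_n=\tfrac12\psi(\Delta y_n)+\|\bar b_n\|^2,$$
$$c_n=\langle a_n,b_{n-\tau-1}\rangle,\qquad c_n'=\langle b_n,a_{n-\tau'-1}\rangle.$$
The identity $\langle a_n,a_{n+1}\rangle=\|\bar a_n\|^2-\frac14\|\Delta a_n\|^2$ and its analogue for $b_n$ give
$$\theta\|\Delta w_n\|^2+2\langle g_n,w_{n+1}-\tilde w\rangle=2p_n+2q_n-2c_{n+1}-2c_{n+1}'. \tag{16}$$
With $k=n-\tau-1$, inequality (15) gives
$$c_n+c_{n+1}=2\langle\bar a_n,\bar b_k\rangle+\tfrac12\langle\Delta a_n,\Delta b_k\rangle\le p_n+q_k-\|\bar a_n-\bar b_k\|^2.$$
Consequently $R_n^1=\sum_{j=n-\tau-1}^{n-1}q_j-c_n$ satisfies
$$R_{n+1}^1-R_n^1\le p_n+q_n-2c_{n+1}-\|\bar a_n-\bar b_{n-\tau-1}\|^2. \tag{17}$$
Furthermore, $b_k=\bar b_k-\frac12\Delta b_k$, so (15) yields
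$$c_n\le\tfrac12\|a_n\|^2+\tfrac12\|\bar b_k\|^2+\tfrac12\phi(x_n)+\tfrac12\psi(\Delta y_k)\le q_k+\theta\|x_n\|^2.$$
Thus $R_n^1\ge-\theta\|x_n\|^2$. The symmetric estimates hold for $R_n^2=\sum_{j=n-\tau'-1}^{n-1}p_j-c_n'$. Hence $R_n=R_n^1+R_n^2$ satisfies $R_n\ge-\theta s_n$.

Finally, set
$$d_n=\nu(\|\Delta w_n\|^2+\|\omega_n\|^2)+\|\bar a_n-\bar b_{n-\tau-1}\|^2+\|\bar b_n-\bar a_{n-\tau'-1}\|^2.$$
Add (14), (17), and the analogue of (17) for $R_n^2$. By (16),
$$\frac{s_{n+1}-s_n}{\gamma_n}+R_{n+1}-R_n\le-d_n+\frac{\alpha_n}{\gamma_n}\Big(2\varepsilon-\frac\mu2s_{n+1}+K_\varepsilon\bar D_n\Big).$$
We have $r_n=\bar a_n-\bar b_k-\frac12\Delta a_n-\frac12\Delta b_k$, and similarly for $r_n'$. Therefore $\bar D_n\le K\bar d_n$ when $\ell=2m+1$. Also, $R_{n+1}$ is a fixed bounded quadratic form in $w_j-\tilde w$ for $n-m\le j\le n+1$, so $R_{n+1}\le K(s_{n+1}+\bar d_n)$. Lemma 3, with no items, gives $s_n\to0$. $\square$

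The bound in Theorem 8 cannot be raised even for zero delays. Take $S=H$, $T=I$, $f=0$, and $\gamma_n=\delta>2/\|G\|^2$. Then $w_n=\prod_{j<n}(1-\alpha_j)(I-\delta G^*G)^nw_0$. The norms of these operators tend to infinity, so some orbit is unbounded.

We now show that either the variational inequality or a reordering of messages lowers the threshold to $1/L$. In all the counterexamples below, $T=I$, $f=0$, and $\alpha_n=1/(n+n_0)$ with $n_0$ large. The data are linear, so $0\in\Omega$. For a periodic schedule with delays at most $m$, we regard (4) as a linear recursion for the state $(w_n,a_{n-1},b_{n-1},\dots,a_{n-m},b_{n-m})$.

**Theorem 9.** *Suppose that the ranges of $A$ and $B$ have the same closure, and let $\gamma_n=\delta\in(1/L,2/L)$. There are one-dimensional subspaces $C,Q$ such that (4), with (C1)–(C3) satisfied, has an unbounded solution in each of the following settings:*

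*(a) $M$ is the orthogonal projection onto one factor of $H$, with suitable constant $\lambda_n$ and suitable constant delays;*

*(b) $M=0$, with a suitable injective periodic schedule.*

*Proof.* By symmetry, assume that $L=\|A\|^2$. Choose a unit vector $e_1$ with $p=\delta\|Ae_1\|^2\in(1,2)$. By the range assumption, there is a unit vector $e_2$ with $Be_2\ne0$ such that the cosine $c$ of the angle between $Ae_1$ and $Be_2$ satisfies
$$c^2p>2-p. \tag{18}$$
Put $q=\delta\|Be_2\|^2\in(0,2)$, $C=\mathbb Re_1$, and $Q=\mathbb Re_2$. Write $a_n=\xi_nAe_1/\|Ae_1\|$ and $b_n=\eta_nBe_2/\|Be_2\|$.

In case (a), take $M(x,y)=(x,0)$, $\beta=1$, and $\lambda_n=1-\varkappa$ with $-1<\varkappa<1$. In case (b), put $\varkappa=1$. With $\alpha_n$ temporarily replaced by zero, (4) becomes
$$\xi_{n+1}=\varkappa\big[(1-p)\xi_n+pc\,\eta_{\sigma(n)}\big],\qquad \eta_{n+1}=(1-q)\eta_n+qc\,\xi_{\rho(n)}. \tag{19}$$

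For even integers $\tau,N\ge0$, let $\rho(n)=n$ for even $n$ and $\rho(n)=n-\tau$ for odd $n$, and let $\sigma(n)=\rho(n)-N$. This schedule is injective and periodic. Its delays are constant when $\tau=0$.

We seek complex solutions on $\mathbb Z$ of the form $\xi_n=z^nX_{n\bmod2}$, $\eta_n=z^nY_{n\bmod2}$. Let $J$ exchange the two coordinates of $\mathbb C^2$, and put $D(z)=\operatorname{diag}(1,z^{-\tau})$. For $z$ near the unit circle, eliminating $X$ reduces (19) to $Y=z^{-N}\mathcal L(z)Y$, where
$$\mathcal L(z)=\varkappa pqc^2\,\big(zJ-(1-q)I\big)^{-1}D(z)\big(zJ-\varkappa(1-p)I\big)^{-1}D(z).$$
This matrix is analytic near the circle because $|1-p|<1$ and $|1-q|<1$.

In case (a), take $\tau=0$ and $z_0=1$. The vector $(1,1)$ is an eigenvector of $\mathcal L(1)$ with eigenvalue $\varkappa pc^2/(1-\varkappa(1-p))$. This tends to $-pc^2/(2-p)$ as $\varkappa\downarrow-1$.

In case (b), take $z_0=e^{i\pi/\tau}$, so that $D(z_0)=\operatorname{diag}(1,-1)$. As $\tau\to\infty$, the matrix $\mathcal L(z_0)$ tends to a matrix with eigenvector $(1,1)$ and eigenvalue $-pc^2/(2-p)$.

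By (18), in either case we can fix the parameters so that $\mathcal L(z_0)$ has an eigenvalue $e^{s_*}$ with $\operatorname{Re}s_*>0$. Let $N\to\infty$ through even integers with $z_0^N=1$. Then
$$\det\big(I-e^{-s}\mathcal L(z_0e^{s/N})\big)\longrightarrow\det\big(I-e^{-s}\mathcal L(z_0)\big)$$
locally uniformly in $s$. The limit vanishes at $s_*$ and is not identically zero. By Hurwitz's theorem, for large $N$ there is a nonzero solution of the required form with $|z|>1$. Its real or imaginary part is an exponentially growing solution of (19). Lemma 4 allows us to restore $\alpha_n=1/(n+n_0)$. $\square$

It remains to examine the injectivity hypothesis.

**Theorem 10.** *For a periodic schedule, the following are equivalent:*

*(a) the schedule is injective;*

*(b) the sequence (4) converges strongly for all spaces and data satisfying the standing assumptions, all starting data, and all parameters satisfying (C1)–(C3) and $\sup\gamma_n<1/L$.*

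*If (a) fails, there is an unbounded example in finite dimensions in which $S=H$, $\|A\|=\|B\|=1$, the mapping $M$ is linear and acts separately on the two factors, and $\lambda_n,\gamma_n$ are constant.*

The proof adapts three classical devices: scaling and ampliation from robust control [16, 17], minimal idempotents in compact operator semigroups [18], and the construction of an isometry from a Pick matrix [19].

*Proof.* Theorem 6 shows that (a) implies (b). Suppose that (a) fails. Let $N$ be the least common period of the two delays, and extend the delays periodically to $\mathbb Z$. Fix a transcendental number $z_0$ with $|z_0|=1$. Put $Z=\{z_0\omega:\omega^N=1\}$ and
$$\mathcal U=\{u:\mathbb Z\to\mathbb C:\ u(n+N)=z_0^Nu(n)\text{ for all }n\}.$$
The sequences $\chi_z(n)=z^n$, $z\in Z$, form a basis of $\mathcal U$. Write $u[z]$ for the coefficient of $\chi_z$, also when $u$ is vector-valued. Composition with $\sigma$ or $\rho$ maps $\mathcal U$ into itself.

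At least one of these two composition operators is singular. For instance, if $\sigma(n_1)=\sigma(n_2)$ with $n_1\ne n_2$, then $n_1\not\equiv n_2\pmod N$. Every $u\circ\sigma$ then lies in the proper subspace of sequences taking equal values at $n_1$ and $n_2$.

First, we show that there are an integer $k$ and $\mathbb C^k$-valued sequences $a,b\in\mathcal U^k$ such that
$$\|(b\circ\sigma)[z]\|>\|a[z]\|,\qquad \|(a\circ\rho)[z]\|>\|b[z]\|\qquad(z\in Z). \tag{20}$$
As $k,a,b$ vary, the vectors
$$\Big(\|(b\circ\sigma)[z]\|^2-\|a[z]\|^2,\ \ \|(a\circ\rho)[z]\|^2-\|b[z]\|^2\Big)_{z\in Z}$$
form a convex cone in $\mathbb R^{2N}$, since direct sums add them. If (20) is impossible, this cone misses the open positive orthant. Separate the two sets, and then take $a=0$ or $b=0$. We obtain weights $c_z,c_z'\ge0$, not all zero, such that the seminorms
$$|u|_1^2=\sum_zc_z|u[z]|^2,\qquad |u|_2^2=\sum_zc_z'|u[z]|^2$$
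satisfy
$$|u\circ\sigma|_1\le|u|_2,\qquad |u\circ\rho|_2\le|u|_1\qquad(u\in\mathcal U). \tag{21}$$

We claim that all the weights are positive. We have
$$\chi_z\circ\sigma=\chi_z\sum_jz^{-j}\mathbf 1_{\{n:\,n-\sigma(n)=j\}}.$$
Expand the finitely many indicators in the characters $n\mapsto\omega^n$, $\omega^N=1$. Their coefficients are algebraic. Let $\Lambda_\sigma$ be the set of $\omega$ occurring in at least one indicator, and define $\Lambda_\rho$ similarly. Both sets contain $1$. Together they generate all the $N$th roots of unity, since otherwise the delays would have a smaller common period.

Every $z\in Z$ is transcendental, so $(\chi_z\circ\sigma)[z\omega]\ne0$ for $\omega\in\Lambda_\sigma$. By (21), $c_z'=0$ implies $c_{z\omega}=0$ for all $\omega\in\Lambda_\sigma$. Likewise, $c_z=0$ implies $c_{z\omega}'=0$ for all $\omega\in\Lambda_\rho$. The two zero sets therefore coincide and are invariant under all $N$th roots of unity. Since the weights are not all zero, both sets are empty.

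Thus $|\cdot|_1$ is a Hilbert norm. In this norm the shift $(\Theta u)(n)=u(n+1)$ is unitary, and $Wu=u\circ\rho\circ\sigma$ is a singular operator of norm at most one. Let $\mathcal S$ be the closure of the semigroup generated by $\Theta$, $\Theta^{-1}$, and $W$. Each $X\in\mathcal S$ satisfies
$$(Xu)(0)=\zeta\,u(j)\qquad(u\in\mathcal U) \tag{22}$$
for some $|\zeta|=1$ and $0\le j<N$. Indeed, this holds for products of the generators and passes to limits.

The closure of the positive powers of $W$ is a compact semigroup, so it contains an idempotent. This idempotent is singular and has norm at most one, so it is a singular orthogonal projection. Choose an orthogonal projection $\Pi\in\mathcal S$ of least rank; it too is singular. Put $\Pi'=\Theta\Pi\Theta^{-1}$. By von Neumann's alternating projection theorem, the powers of $\Pi\Pi'$ converge to the orthogonal projection onto the intersection of the two ranges. This projection belongs to $\mathcal S$, so minimality forces $\Pi'=\Pi$.

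Hence $\Pi$ commutes with $\Theta$, and (22) gives $(\Pi u)(n)=\zeta u(n+j)$ for all $n$. This makes $\Pi$ invertible, a contradiction. We have proved (20).

Next, we realize (20) within the iteration. For $R>1$ and $n\in\mathbb Z$, put $a_n=R^na(n)$ and $b_n=R^nb(n)$. Since $R^{\sigma(n)-n}$ is periodic,
$$b_{\sigma(n)}=\sum_{z\in Z}(Rz)^n\eta_z,$$
where $\eta_z\in\mathbb C^k$ depends on $R$ and tends to $(b\circ\sigma)[z]$ as $R\downarrow1$. Using complex inner products linear in the first argument, consider the Hermitian matrix
$$\left(\frac{\langle\eta_z,\eta_{z'}\rangle-R^2z\overline{z'}\,\langle a[z],a[z']\rangle}{R^2z\overline{z'}-1}\right)_{z,z'\in Z}.$$
As $R\downarrow1$, its diagonal entries tend to $+\infty$ by (20), and its other entries remain bounded. For $R$ near one it is therefore the Gram matrix of vectors $e_z\in\mathbb C^N$.

By construction, the families $(e_z,\eta_z)$ and $Rz\,(e_z,a[z])$ have the same Gram matrix. Some unitary operator $U_1$ on $H_1=\mathbb C^N\times\mathbb C^k$ maps the first family to the second. With $t_n=\sum_z(Rz)^ne_z$, this gives
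$$U_1(t_n,b_{\sigma(n)})=(t_{n+1},a_{n+1}). \tag{23}$$
The same construction, with the same $R$ sufficiently near one, gives a unitary operator $U_2$ on $H_2=\mathbb C^N\times\mathbb C^k$ and vectors $t_n'$ such that
$$U_2(t_n',a_{\rho(n)})=(t_{n+1}',b_{n+1}). \tag{24}$$

Finally, regard these spaces and $H_3=\mathbb C^k$ as real Hilbert spaces. Let $A$ and $B$ select the second component, and put $S=H$ and $M=I-(U_1\oplus U_2)$. Then $L=1$, and $M$ is $\frac12$-inverse strongly monotone.

For the boundary parameters $(\alpha_n,\lambda_n,\gamma_n)=(0,1,1)$, relations (23) and (24) say that
$$v_n=\big((t_n,a_n),(t_n',b_n)\big),\qquad w_{n+1}=u_n=\big((t_n,b_{\sigma(n)}),(t_n',a_{\rho(n)})\big)$$
solve (4) on $\mathbb Z$. This solution grows exponentially, since $R>1$ and $b\ne0$. By Lemma 4, an exponentially growing solution persists for $\lambda_n=\gamma_n=1-\varepsilon$ and $\alpha_n=1/(n+n_0)$, with $\varepsilon$ small and $n_0$ large. These parameters satisfy all the conditions in (b), so (b) fails. $\square$

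For example, the schedule $\sigma(n)=2\lfloor n/2\rfloor$, $\rho(n)=n$ has delays at most one and can cause divergence. Every injective schedule converges for the same data and parameters, however long its delays. Reducing the step by a fixed factor does not make reuse harmless.

**Corollary 11.** *For every $\delta\in(0,1)$ there are a periodic schedule, finite-dimensional data with $L=1$, and parameters satisfying (C1)–(C3) with $\gamma_n=\delta$, for which (4) has an unbounded solution.*

*Proof.* Take a noninjective periodic schedule $(\sigma,\rho)$ and the data constructed in Theorem 10. For an integer $j\ge1$, use the periodic schedule
$$\sigma_j(n)=j\,\sigma(\lfloor n/j\rfloor),\qquad \rho_j(n)=j\,\rho(\lfloor n/j\rfloor).$$
Temporarily set $\alpha_n=0$, with $\lambda_n=1$ when $j$ divides $n$ and $\lambda_n=0$ otherwise. The incoming messages are constant during each block of $j$ steps. Since $A$ and $B$ select coordinates, each block acts as one step for $(\sigma,\rho)$ with parameters $(0,1,1-(1-\delta)^j)$.

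For large $j$, Lemma 4 gives an exponentially growing solution. Apply Lemma 4 again to replace the values $0$ and $1$ of $\lambda_n$ by $\varepsilon$ and $1-\varepsilon$, and to restore $\alpha_n=1/(n+n_0)$. $\square$
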